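\documentclass[aps,pre,preprint,groupedaddress]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Evolutionarily stable memory in generic rock-scissors-paper games with slow learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Agents who respond to their last $m$ opponents in rock-scissors-paper begin to cycle when $m$ is large, and simulations have suggested that selection on memory stops at the onset of these cycles. We determine which memory length is stable against invasion in an infinite population, for zero sum games with rationally independent payoffs, as the update rate $\epsilon$ tends to zero. We allow memories which diverge but do not exceed $\epsilon^{-3/4}$, rare mutants whose memory differs from the resident's by a non-vanishing fraction, and initial states outside a vanishing neighbourhood of the Nash equilibrium. An evolutionarily stable memory then exists, and every such memory satisfies $m\sim\sqrt{\Lambda\epsilon^{-1}\ln(1/\epsilon)}$, where $\Lambda$ is the sum of the two larger payoffs divided by the smallest. This exceeds by an unbounded factor the scale $\epsilon^{-1/2}$ on which cycles appear. The proof rests on an asymptotic formula for the payoff difference between two memory lengths in a cycling population. It shows that the advantage of long memory survives the cycles, and is finally cancelled by a rounding effect in the sample counts, before the age of the data becomes important.
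\end{abstract}

\maketitle

\section{Introduction}

``It's a poor sort of memory that only works backwards'' \cite{Car71}, but a game player has no other sort, and must settle how far back to look. In fictitious play \cite{Bro51} the whole history is used. In sampling models \cite{Kan95,Oya15} an agent responds to a limited number of observations, and makes fewer mistakes when there are more of them. If observations arrive one at a time then a large sample is also an old one, and in a cyclic game this matters. Instantaneous best response converges in zero sum games \cite{Hof06}, but in rock-scissors-paper even the lag of a discrete time step replaces convergence with periodic orbits \cite{Bed17,Gai19}. What memory length should natural selection produce in such a game?

Burridge \cite{Bur15} introduced a model in which this question can be asked. Each agent recalls its last $m$ opponents, and moves its mixed strategy at rate $\epsilon$ toward the best reply to this sample. He found, by linear analysis of the symmetric game and by simulation of others, a Hopf bifurcation when $\epsilon m^2$ is of order one. In simulations with unequal payoffs, long memory agents spread until oscillations appeared, from which he concluded that the population evolves toward the bifurcation point. Burridge, Gao and Mao proposed the same kind of self organization in an urn game \cite{BGM15}, and found that instability also favours short memory in the hawk-dove game \cite{BGM17}. The analysis in \cite{Bur15} concerns the stability of the fixed point, whereas the outcome of selection depends on the payoffs earned once that stability is lost. To our knowledge these payoffs have not been calculated.

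In this paper we calculate them for an infinite population as $\epsilon\to0$. We assume that the three payoffs are rationally independent, as is the case in almost every game. Among memories with $1\ll m\le\epsilon^{-3/4}$, we prove that there is an evolutionarily stable length, in the asymptotic sense of Section \ref{sec:ess}, and that every such length is asymptotic to
\begin{equation}
\label{mstar}
m_*:=\sqrt{\frac{\Lambda\ln(1/\epsilon)}{\epsilon}},\qquad \Lambda:=\frac{1-q_{\min}}{q_{\min}},
\end{equation}
where $q_{\min}$ is the smallest weight in the Nash equilibrium. A population with $\epsilon m^2$ of order one, whether below, at or above the bifurcation, is beaten by a vanishing fraction of agents with longer memory. In this limit, therefore, the bifurcation point is not evolutionarily stable.

Three effects compete. Sampling noise makes agents play the strategy of least Nash weight too often, and on a cycle this is the strategy with the worst average payoff. The resulting loss is exponentially small in $\epsilon m^2$. Old data makes agents switch late. Finally, counts are integers, so an agent's switching thresholds are displaced by amounts of order $1/m$, and for suitable $m$ the displacement is profitable. One might expect the first effect to be balanced by the second. We find that it is balanced by the third.

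\section{Model Definition}

We use the game and learning rule of \cite{Bur15}. Rock, scissors and paper are numbered $1,2,3$ modulo three, with unit vectors $e_k$, and the payoff matrix is
\begin{equation}
A=\begin{pmatrix}0&\alpha&-\gamma\\-\alpha&0&\beta\\ \gamma&-\beta&0\end{pmatrix}.
\end{equation}
Throughout, $\alpha,\beta,\gamma$ are positive and \emph{linearly independent over the rationals}, and are scaled to have sum one. The Nash equilibrium is $q=(\beta,\gamma,\alpha)$, and we put $Q=q_1q_2q_3$. The weights $q_k$ are distinct and irrational. For a population state $x$ we write $u=x-q$, $v=Ax=Au$ and $N(u)=\max_k v_k$. Then
\begin{equation}
\label{uv}
v_k=q_{k-1}u_{k+1}-q_{k+1}u_{k-1},\qquad v_{k-1}-v_{k+1}=u_k,\qquad q\cdot v=0 .
\end{equation}
On the plane $\sum u_k=0$ the function $N$ is comparable to $|u|$, and we use it to measure amplitude. This plane is divided by three rays into three sectors, in each of which one strategy is the best reply. The best reply to a sample of size $n$ with counts $(n_1,n_2,n_3)$ is $i$ exactly when
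\begin{equation}
\label{dom}
n_{i+1}>nq_{i+1}\quad\text{and}\quad n_{i-1}<nq_{i-1},
\end{equation}
and ties never occur.

We consider an infinite population with two memory lengths $m\le M$, in fixed fractions $w_m=1-w$ and $w_M=w$. The mean memory is $\bar m=(1-w)m+wM$. One unit of time corresponds to $1/\epsilon$ interactions per agent. The mean strategy $x^{(n)}$ of the agents with memory $n\in\{m,M\}$ obeys
\begin{equation}
\label{dyn}
\dot x^{(n)}=b^{(n)}-x^{(n)},\qquad x=\sum_n w_nx^{(n)},\qquad b=\sum_n w_nb^{(n)}.
\end{equation}
Here $b^{(n)}(t)$ is the distribution of the best reply to $n$ remembered observations. Given the first $n$ points $\Gamma_1<\dots<\Gamma_n$ of a unit rate Poisson process, these observations are independent with distributions $x(t-\epsilon\Gamma_j)$. The history $x(t)$, $t\le0$, may be any path in the simplex whose coordinates have Lipschitz constant at most one.

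Let $\ell_n=\epsilon\Gamma_J$, with $J$ uniform on $\{1,\dots,n\}$, be the age of a random item in memory, and let
\begin{equation}
\tau_n=\EE\ell_n=\epsilon(n+1)/2,\qquad y^{(n)}(t)=\EE\,x(t-\ell_n).
\end{equation}
Write $B^{(n)}(x)$ for the distribution of the best reply to $n$ independent draws from $x$. The delay equations of \cite{Bur15} are obtained by replacing $b^{(n)}$ with $B^{(n)}(y^{(n)})$. All our results hold both with and without this replacement.

Selection is taken to be slow compared with learning, so the types are compared by their long run payoffs. We let $\la\cdot\ra$ denote a limit of time averages over $[0,T]$ along any sequence $T\to\infty$, and define
\begin{equation}
\Delta=\big\la(x^{(M)}-x^{(m)})\cdot v\big\ra .
\end{equation}
The long memory \emph{wins} if every such limit is positive, and the short memory wins if every such limit is negative.

The game is fixed, while $m,M,w$ and the initial data may depend on $\epsilon$. Asymptotic notation refers to $\epsilon\to0$, and $c,C$ are positive constants. Because our estimates hold along every sequence of parameters, solutions and times meeting their hypotheses, they are uniform, and in proving them we may pass to subsequences.

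\section{Results}

\subsection{Amplitude and period}

Let $U(s)$ travel around the triangle $N=1$ with velocity $e_i-q$ on side $i$, the side where $i$ is the best reply. Its period is $1/Q$. We define
\begin{equation}
\label{RX}
R=\sqrt{\frac{Q\epsilon\bar m}{2}},\qquad X=\frac{\epsilon m\bar m}{4\Lambda},
\end{equation}
and consider the conditions
\begin{equation}
\label{C}
\epsilon m\bar m\to\infty,\qquad \epsilon M^2/\bar m\to0,\qquad |x(0)-q|\gg m^{-1/2}+\epsilon M .
\end{equation}
The first says that $R$ is large compared with the sampling noise, and the second that $R$ is large compared with the lags $\tau_n$. Together they imply $m\to\infty$ and $R\to0$.

\begin{theorem}
\label{thm:cycle}
Assume (\ref{C}). After a transient, $N(u(t))=(1+o(1))R$ for all $t$, and $u(t+Rs)/R$ is within $o(1)$ of a time shift of $U(s)$ on bounded ranges of $s$.
\end{theorem}

One lap therefore takes asymptotically $\sqrt{\bar m/(2Q\epsilon)}$ interactions per agent. We do not need the solution to be exactly periodic.

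\subsection{Mixed memory}

With $\{\cdot\}$ denoting the fractional part, we define the rounding advantage of memory $n$ by
\begin{equation}
\chi(n)=\frac12\sum_{k}(q_{k-1}-q_{k+1})\{nq_k\},\qquad\text{and put}\qquad \chi_*=\frac{q_{\max}-q_{\min}}{2}.
\end{equation}
The three fractional parts sum to one or two, so they lie in one of two triangles, and checking the vertices gives $|\chi|\le\chi_*$. By Weyl's equidistribution theorem, for any sequence $n\to\infty$ there are integers $n'\sim n$ with $\chi(n')\to\chi_*$.

\begin{theorem}
\label{thm:pay}
Assume (\ref{C}), and that $M\ge(1+\delta)m$ for a fixed $\delta>0$. Then
\begin{equation}
\label{main}
\Delta=Re^{-(1+o(1))X}+\frac{\chi(M)}{M}-\frac{\chi(m)+o(1)}{m}-\Big(\frac12+o(1)\Big)\epsilon(M-m)R .
\end{equation}
\end{theorem}

The first term is due to noise, the next two to rounding, and the last to delay. All but the first are $o(R^2)$, and $mR=2Q\Lambda X/R$. Hence, for any fixed $\delta'>0$,
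\begin{align}
X\le(1-\delta')\ln(1/R)&\quad\Longrightarrow\quad \Delta>0, \label{low}\\
X\ge(1+\delta')\ln(1/R)&\quad\Longrightarrow\quad m\Delta\le \frac mM\chi(M)-\chi(m)+o(1). \label{high}
\end{align}
When both memories are $\epsilon^{-1/2+o(1)}$, the dividing line $X\sim\ln(1/R)$ is simply
\begin{equation}
m\bar m\sim m_*^2 .
\end{equation}

For an experiment like that of \cite{Bur15}, take $m\sim a\epsilon^{-1/2}$ with $\chi(m)\to\chi_*$, take $M\sim a'\epsilon^{-1/2}\ln(1/\epsilon)$ with $aa'>\Lambda$, and start from a fixed state other than $q$. Cycles are present at every concentration $w\gg1/\ln(1/\epsilon)$. Nevertheless the long memory wins at each fixed positive concentration below $\Lambda/(aa')$, and loses at each one above it. The two types thus come into balance at a concentration far greater than is needed for cycles.

\subsection{The stable memory length}
\label{sec:ess}

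Call a memory length $m=m(\epsilon)$ \emph{admissible} if $m\to\infty$ and $m\le\epsilon^{-3/4}$. An \emph{invasion} of an admissible resident $m$ consists of an admissible mutant $m'$, with $m'/m$ bounded away from one, present at a positive frequency which tends to zero. Fix any $c_0>0$, and call an initial state \emph{allowed} if $|x(0)-q|\ge c_0\sqrt{\epsilon m}$. This includes every fixed state other than $q$ and, for small $c_0$, the resident's own cycle of Theorem \ref{thm:cycle}. Adapting Maynard Smith's definition \cite{May82}, we call $m$ \emph{evolutionarily stable} if, in every invasion, the resident wins from all allowed initial states once $\epsilon$ is small.

\begin{theorem}
\label{thm:ess}
For every game with rationally independent payoffs:

(a) There is an evolutionarily stable memory length.

(b) Every evolutionarily stable memory length satisfies $m\sim m_*$ and $\chi(m)\to\chi_*$. If an admissible resident fails either condition then, along a sequence $\epsilon\to0$, there is an invasion in which the mutant wins from all allowed initial states.

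(c) If $m\to\infty$ and $\epsilon m^2$ has a finite limit, there is an invasion in which a longer memory wins from every initial state, allowed or not.
\end{theorem}

At $m\sim m_*$ the amplitude exceeds the sampling noise $m^{-1/2}$ by a factor of order $\sqrt{\ln(1/\epsilon)}$. For memories of this order the delay term in (\ref{main}) is $\epsilon^{3/4+o(1)}$, which is negligible beside $\chi_*/m=\epsilon^{1/2+o(1)}$.

\section{Theory}

We first construct an energy whose change over a lap fixes the amplitude. We then find the payoffs on the cycle, treat two cases in which sampling noise is comparable to the amplitude, and deduce Theorem \ref{thm:ess}. In all that follows $m\to\infty$ and $\epsilon M\to0$.

\subsection{Estimates made by individual agents}

Let $h$ be a bounded function of $n$ independent draws from a state $x$ near $q$. Differentiating the multinomial probabilities and using the Cauchy--Schwarz inequality gives
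\begin{equation}
\label{score}
|D_x\EE h|\le C\sqrt{n\,\EE h^2},\qquad |D_x^2\EE h|\le Cn\sup|h|.
\end{equation}
Since $\ell_n\le\epsilon\Gamma_n$ and $\EE e^{\Gamma_n/2}=2^n$, we also have
\begin{equation}
\label{lag}
\EE\ell_n^2\le C\tau_n^2,\qquad \EE\big[e^{\ell_n};\,\ell_n>4\epsilon n\big]\le e^{-n}.
\end{equation}
The next lemma lets us treat both versions of the model together. Its first step is a known type of multinomial approximation, proved by an expansion of the kind used by Roos \cite{Roo10}.

\begin{lemma}
\label{lem:approx}
If $x(t)$ is near $q$, then $b^{(n)}(t)=B^{(n)}(y^{(n)}(t))+O(\tau_n^2)$.
\end{lemma}

\begin{proof}
Condition on the times, and write the distributions of the observations as $p+d_j$, where $\sum d_j=0$ and $|d_j|\le C\eta$ with $\eta=\epsilon\Gamma_n$. Suppose that $\eta$ is small. Choose $\zeta:\{1,2,3\}\to\mathbb{R}^2$ with zero mean and identity covariance under $p$. Observation $j$ has density $1+a_j\cdot\zeta$ relative to $p$, where $\sum a_j=0$ and $|a_j|\le C\eta$.

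A random permutation of the observations preserves the counts, and gives the density $\sum c_{rs}\zeta_{rs}$ relative to $p^{\otimes n}$. Here $c_{rs}$ is the coefficient of $z_1^rz_2^s$ in $\prod_j(1+a_j\cdot z)$, and $\zeta_{rs}$ is the average of all products of $r$ factors $\zeta_1$ and $s$ factors $\zeta_2$ at distinct positions. These products are orthonormal, and there are at least $(n/l)^l$ of them, where $l=r+s$. The inequality $|1+\omega|\le e^{\mathrm{Re}\,\omega+|\omega|^2/2}$ and Cauchy's estimate on circles of squared radius $l/(n\eta^2)$ give $c_{rs}^2\le(Cn\eta^2/l)^l$. As $c_{10}=c_{01}=0$, the density has variance at most $\sum_{l\ge2}(l+1)(C\eta^2)^l=O(\eta^4)$.

The conditional distribution of the best reply is therefore $B^{(n)}(p)+O(\eta^2)$, and this is trivially true when $\eta$ is not small. Now $\EE\eta^2=O(\tau_n^2)$ and $\EE p=y^{(n)}$. Also $\EE|p-y^{(n)}|^2\le C\epsilon^2n$, because $x$ is Lipschitz and $\mathrm{Var}\,\Gamma_j\le n$. Taylor's theorem and (\ref{score}) complete the proof.
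\end{proof}

The best payoff $N$ is the classical Lyapunov function for best response \cite{Bro51,Hof06}, and its expectation plays a similar part when payoffs have additive noise \cite{Hof02}. Sampling noise depends on the state, so we use instead
\begin{equation}
\Phi_n(u)=\int_0^1B^{(n)}(q+su)^TAu\,ds .
\end{equation}

\begin{lemma}
\label{lem:pot}
For small $u$ and large $n$,
\begin{equation}
\label{dPhi}
d\Phi_n[h]=\big(B^{(n)}(q+u)-q+\kappa_n(u)u\big)^TAh,
\end{equation}
where $0\le\kappa_n\le C/(1+n|u|^2)$ and $\dv(\kappa_nu)\ge0$. The functions $\kappa_n(z/\sqrt n)$ are uniformly Lipschitz on bounded sets of $z$. If $n|u|^2\to\infty$ then $\Phi_n(u)\sim N(u)$.
\end{lemma}

\begin{proof}
Let $f(u)=B^{(n)}(q+u)-q$, a vector field on the plane. Every linear map $L$ of the plane satisfies $(Lh)^TAu+h^TALu=(\mathrm{tr}L)h^TAu$. Differentiating $\Phi_n$ and using this with $L=Df(su)$ gives (\ref{dPhi}), with
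\[
\kappa_n(u)=-\int_0^1s\,(\dv f)(su)\,ds,\qquad \dv(\kappa_nu)=-\dv f .
\]
Regard the $B^{(n)}_i$ as homogeneous polynomials with sum $(x_1+x_2+x_3)^n$. Then $\dv f=\sum_i\partial_iB^{(n)}_i-n$. Condition (\ref{dom}) does not involve $n_i$, so $\partial_iB_i^{(n)}$ is $n$ times the probability that the counts of a sample of size $n-1$ satisfy (\ref{dom}). Such counts satisfy it for exactly one $i$, unless $n_k<nq_k$ for all $k$. Hence
\[
-\dv f=n\,\PP\big(\text{a sample of size $n-1$ has } n_k=\lfloor nq_k\rfloor\text{ for all }k\big).
\]
By Stirling's formula and Pinsker's inequality this lies between $0$ and $Ce^{-cn|u|^2}$. If it is not identically zero, its logarithmic derivative is $O(1+n|u|)$. The claims about $\kappa_n$ follow.

Finally, the expected loss from replying to a sample is at most a constant times the expected sampling error. Thus $0\le N(u)-B^{(n)}(q+su)^TAu\le C\min\{|u|,1/(s\sqrt n)\}$, and we integrate over $s$.
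\end{proof}

Put $\Phi=\sum w_n\Phi_n$ and $\kappa=\sum w_n\kappa_n$. From (\ref{dyn}), (\ref{dPhi}) and the antisymmetry of $A$ we obtain the exact balance
\begin{equation}
\label{energy}
\frac{d\Phi}{dt}=-(1+\kappa)\,\dot u^TAu+\sum_nw_n\,\dot u^TA\big[b^{(n)}-B^{(n)}(x)\big].
\end{equation}
The first term is damping, and the second is the energy supplied by delay.

\subsection{The cycle}

We record the geometry of the triangle, writing $V=AU$. At corner $k$ we have $U_k=0$, $V_{k\pm1}=1$ and $V_k=1-1/q_k$. There the motion passes from side $k-1$ to side $k+1$, and on both of these sides $U_k'=-q_k$. Side $i$ lasts for a time $q_i/Q$. Since $V_k$ equals one on side $k$ and is linear on the other two sides, the averages over a period are
\begin{equation}
\label{avg}
\bar V_k=\frac32-\frac1{2q_k},\qquad \bar U_k=\frac12\Big(\frac1{q_{k+1}}-\frac1{q_{k-1}}\Big).
\end{equation}
The average payoffs are thus ordered in the same way as the Nash weights.

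Call an amplitude $\rho\to0$ \emph{resolved} if $\epsilon M=o(\rho)$, $M\rho^2\to\infty$, and either $m\rho^2\to\infty$ or $w\to1$. Theorem \ref{thm:cycle} is contained in the first part of the following lemma.

\begin{lemma}
\label{lem:lap}
(i) If $R$ is resolved, and at some time $N(u)$ is at least a resolved amplitude, the conclusion of Theorem \ref{thm:cycle} holds. (ii) If $\epsilon M^2$ is bounded, every solution has $\limsup_{t\to\infty}|u|=O(m^{-1/2})$.
\end{lemma}

\begin{proof}
On bounded time intervals every limit of solutions obeys $\dot x=p-x$, with $p$ supported on best replies to $x$. Almost everywhere $\dot N=p^TA(p-x)=-N$. So the amplitude becomes $o(1)$, and a solution which starts above a resolved amplitude passes through one.

Suppose $N(u(t_0))=\rho$ is resolved. All but a vanishing fraction of the agents estimate $x$ with error $o(\rho)$. Hence every limit of $u(t_0+\rho s)/\rho$ has velocity $p-q$, with $p$ supported on best replies. Such a motion conserves $N$, and near corner $k$ its $k$th coordinate has velocity $-q_k$, so it is a time shift of $U$. Moreover $b_k=o(1)$ and $\dot u_k=-q_k+o(1)$, uniformly away from side $k$.

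Discard the first circuit, and mark laps by the times at which $u_1$ rises through zero, which happens inside side $1$. By Lemma \ref{lem:pot}, $\kappa=o(1)$ and $\Phi\sim\rho$ during a lap. The first term of (\ref{energy}) therefore integrates to $-(1+o(1))\rho^2/Q$.

For the second term, consider a type with $n\rho^2\to\infty$. Cut the lap into three arcs at the times when a coordinate of $u$ rises through zero. On the arc containing corner $k$,
\[
B^{(n)}(x)=e_{k+1}+(e_{k-1}-e_{k+1})F_k(x_k)+r(x),\qquad F_k(z):=\PP\big(\mathrm{Bin}(n,z)>nq_k\big),
\]
where $r$ comes from samples whose best reply is $k$. These have probability at most $e^{-cn\rho^2}$, so by (\ref{score}) $|Dr|=o(1/\rho)$ near the arc. As $|y^{(n)}-x|\le C\tau_n$, the contribution of $r$ to the integral is $o(\tau_n)$, and so is that of the error in Lemma \ref{lem:approx}. By (\ref{uv}), $\dot u^TA(e_{k-1}-e_{k+1})=-\dot x_k$, so what remains is
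\[
\int(-\dot x_k)\big[F_k(y_k^{(n)})-F_k(x_k)\big]dt .
\]
On the arc $x_k$ decreases, $F_k$ falls from $1-o(1)$ to $o(1)$, and $y_k^{(n)}-x_k=(1+o(1))q_k\tau_n$ uniformly. Bounding this shift above and below by constants, and changing variable to $x_k$, shows that the integral is $(1+o(1))q_k\tau_n$. The three arcs together give $(1+o(1))\tau_n$.

If instead $m\rho^2$ is bounded, then $w\to1$, and by (\ref{score}) the short type contributes $O(w_m\sqrt m\,\tau_m\rho)=o(R^2)$. In either case, the values $\rho_j$ of $\Phi$ at the starts of successive laps satisfy
\begin{equation}
\label{lapmap}
Q(\rho_{j+1}-\rho_j)=(1+o(1))R^2-(1+o(1))\rho_j^2,
\end{equation}
uniformly between any two resolved amplitudes. The steps are $o(\rho_j)$, and point toward $R$ outside an interval $(1\pm o(1))R$. This proves (i). In case (ii), every null sequence $\rho\gg m^{-1/2}$ is resolved and much larger than $R$, so eventually $N\le2\rho$. Since $\rho$ is arbitrary, (ii) follows.
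\end{proof}

\subsection{Payoffs on the cycle}

A reply chosen now affects an agent's strategy for a time of order one. We therefore define
\[
\tilde u(t)=\int_0^\infty e^{-s}u(t+s)\,ds,\qquad \tilde v=A\tilde u,
\]
so that $d\tilde u/dt=\tilde u-u$. The derivative of $x^{(n)}\cdot\tilde v$ is $b^{(n)}\cdot\tilde v-x^{(n)}\cdot v$, whence
\begin{equation}
\label{dual}
\la x^{(n)}\cdot v\ra=\la b^{(n)}\cdot\tilde v\ra .
\end{equation}
On the cycle the integral defining $\tilde u$ covers many laps, so
\begin{equation}
\label{tilde}
\tilde u=R(\bar U+o(1)),\qquad \tilde v=R(\bar V+o(1)).
\end{equation}
We say that the solution passes corner $k$ when $u_k$ falls through zero. These times divide it into sides. Let $b^0=e_i$ on side $i$; this is the choice of an agent with neither noise nor delay. Theorem \ref{thm:pay} follows from (\ref{dual}) by subtracting the two cases of the next lemma.

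\begin{lemma}
\label{lem:pay}
Assume (\ref{C}). There is a $\theta>1$, depending only on the game, such that with $\Err=e^{-\theta X}+\tau_M^2$ and $n\in\{m,M\}$,
\[
\la(b^{(n)}-b^0)\cdot\tilde v\ra=\frac{\chi(n)+o(1)}{n}-(1+o(1))\tau_nR-L_n+O(R\Err),
\]
where $0\le L_n\le Re^{-(1+o(1))Xn/m}$ and $L_m=Re^{-(1+o(1))X}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:approx} we may replace $b^{(n)}$ with $B^{(n)}(y^{(n)})$. On side $i$, the sample ranks $i+1$ above $i$ with probability $F_{i-1}$, and ranks $i-1$ above $i$ with probability $1-F_{i+1}$, where $F_k=F_k(y^{(n)}_k)$. If just one of these reversals occurs, it identifies the best reply. Both occur when $i$ is ranked last. Hence, exactly,
\begin{equation}
\label{split}
(B^{(n)}-e_i)\cdot\tilde v=\tilde u_{i-1}F_{i-1}+\tilde u_{i+1}(F_{i+1}-1)+\EE\big[\tilde v_i-\tilde v_{\rm mid};\ i\text{ ranked last}\big],
\end{equation}
where ``mid'' is the strategy ranked second. Single reversals are much more frequent than double ones, but we will see that their effects before and after a corner nearly cancel.

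\emph{Step 1: double reversals.} The sample payoff of $i$ is an average of $n$ bounded variables with mean $(1+o(1))R$ and variance $\sigma_i^2+o(1)$, where
\[
\sigma_i^2=q_{i-1}q_{i+1}(q_{i-1}+q_{i+1})=Q(1-q_i)/q_i .
\]
The largest of these is $\sigma^2=Q\Lambda$, attained only by the rarest strategy, and $X=mR^2/(2\sigma^2)$. If $i$ is ranked last, its sample payoff is negative by (\ref{uv}). By Bernstein's inequality this has probability at most $\exp[-(1+o(1))nR^2/(2\sigma_i^2)]$. The sides of the two commoner strategies thus contribute $O(R\Err)$ to the time average, if $\theta$ is close enough to one. On the side of the rarest strategy, $\tilde v_i-\tilde v_{\rm mid}$ lies between $-CR$ and $-cR$, by (\ref{avg}) and (\ref{tilde}). We call its contribution $-L_n$, and the upper bound on $L_n$ follows.

For the lower bound, this side has an interior point with $U_i=0$ and $U_{i+1}=-U_{i-1}=1/(1-q_i)$, at which $\sum U_k^2/q_k=1/\sigma^2$. There are at least $cm$ vectors of counts within $\sqrt m$ of $mq$ for which $i$ is ranked last. At times within $\eta R$ of this point, Stirling's formula gives each of them probability at least $(c/m)\exp[-(1+C\eta+o(1))X]$. Since $X\to\infty$ and $\eta>0$ is arbitrary, $L_m\ge Re^{-(1+o(1))X}$.

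\emph{Step 2: reversals in two different samples.} On side $j$ let $k,l$ be the other indices, and put $I_k(t)=mu_k^2/[2q_k(1-q_k)]$. By (\ref{uv}), $q_l|u_k|+q_k|u_l|=(1+o(1))R$. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{gap}
I_k+I_l\ge\frac{(1+o(1))\,mR^2}{2(\sigma_j^2-2q_k^2q_l^2)}\ge\theta'X
\end{equation}
for a constant $\theta'>1$, and we take $\theta<\theta'$. An agent of either type can choose $k$ only if its sample reverses the sign of $u_l$. Chernoff's bound and Lemma \ref{lem:approx} therefore give
\begin{equation}
\label{bk}
b_k(t')\le e^{-I_l(t)+o(X)}+C\tau_M^2\qquad\text{if } |t'-t|=o(R).
\end{equation}
In particular $b_k=O(\Err)$ within a time $o(R)$ of corner $k$, where $I_k=0$. Note also that $e^{-m}=O(R\Err)$, because $X=o(m)$ and $R\ge m^{-1/2}$.

\emph{Step 3: single reversals.} Let corner $k$ be passed at time $s$, and let $[s_-,s_+]$ consist of its two adjacent sides. The terms of (\ref{split}) which contain $F_k$ add up to
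\[
J=\int_{s_-}^{s_+}\tilde u_k\big[F_k(y)-\one\{t<s\}\big]dt,\qquad y:=y_k^{(n)}.
\]
We have $y=x_k+O(\tau_n)$, and $\dot y=g-y$ with $g(t)=\EE\,b_k(t-\ell_n)$, where $b$ means $\dot x+x$ at negative times. Thus $y$ crosses $q_k$ once in this interval, at a time $s'=s+O(\tau_n)$, and $|y-q_k|\ge c|t-s'|$. With $G(z)=F_k(z)-\one\{z>q_k\}$,
\begin{equation}
\label{J}
J=\int_s^{s'}\tilde u_k\,dt+\int_{s_-}^{s_+}\tilde u_kG(y)\,dt .
\end{equation}

For $|t-s|\le C\tau_n$, Step 2 gives $x_k(t)=q_ke^{s-t}+O(R\Err)$. Averaging over the lag and using (\ref{lag}), we find $e^{s'-s}=\EE e^{\ell_n}+O(R\Err)$. Since $u_k(s)=0$, we also have $\tilde u_k(t)=e^{t-s}\tilde u_k(s)+O((t-s)^2)$. The first integral in (\ref{J}) is therefore
\begin{equation}
\label{J1}
\big(\EE e^{\ell_n}-1\big)\tilde u_k(s)+O(R^2\Err+\tau_n^3).
\end{equation}

For the second integral we define
\[
\Psi(y)=y\int_y^1\frac{G(z)}{z^2}dz\quad(y>q_k),\qquad \Psi(y)=-y\int_0^y\frac{G(z)}{z^2}dz\quad(y<q_k).
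\]
Then $\Psi-y\Psi'=G$, and so for $t\ne s'$
\begin{equation}
\label{parts}
\tilde u_kG(y)=\frac{d}{dt}\big[\tilde u_k\Psi(y)\big]+u_k\Psi(y)-\tilde u_k\Psi'(y)g .
\end{equation}
Now $F_k$ is the distribution function of a beta variable with parameters $\lfloor nq_k\rfloor+1$ and $n-\lfloor nq_k\rfloor$, whose reciprocal has mean $n/\lfloor nq_k\rfloor$. It follows that
\begin{equation}
\label{jump}
\Psi(q_k+)-\Psi(q_k-)=q_k\int_0^1\frac{G(z)}{z^2}dz=\frac{\{nq_k\}}{\lfloor nq_k\rfloor}.
\end{equation}
Chernoff's bound gives $|G|\le e^{-nS}$, where $S(z)=q_k\ln\frac{q_k}{z}+(1-q_k)\ln\frac{1-q_k}{1-z}$. This function has its minimum at $q_k$, and satisfies $S''\ge1$ and $z^{-2}\le Ce^{2S(z)/q_k}$. For $y$ near $q_k$ we deduce
\[
|\Psi(y)|\le Cn^{-1/2}e^{-nS(y)},\qquad |\Psi'(y)|\le Ce^{-nS(y)},
\]
and along the solution $nS(y)\ge I_k-o(X)$.

We now integrate (\ref{parts}). At $s_\pm$ we have $I_l=0$, so by (\ref{gap}) the boundary terms are $O(R^2\Err)$. By (\ref{lag}), (\ref{gap}) and (\ref{bk}), $\Psi'(y)g=O(\Err)$, so the last term also gives $O(R^2\Err)$. The middle term gives at most
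\[
C\int\big(|t-s'|+\tau_n\big)n^{-1/2}e^{-cn(t-s')^2}dt=O(n^{-3/2}+\tau_n/n)=o(R/n).
\]
There remains the jump (\ref{jump}), multiplied by $\tilde u_k(s')$. The second integral in (\ref{J}) is thus
\begin{equation}
\label{J2}
\frac Rn\Big(\frac{\bar U_k\{nq_k\}}{q_k}+o(1)\Big)+O(R^2\Err).
\end{equation}

\emph{Step 4: summing over corners.} Each corner is passed at rate $(1+o(1))Q/R$, and $Q\bar U_k/q_k=(q_{k-1}-q_{k+1})/2$. So the terms (\ref{J2}) contribute $(\chi(n)+o(1))/n+O(R\Err)$.

To sum (\ref{J1}), note that $b^0\cdot\tilde v$ is bounded, jumps by $-\tilde u_k(s)$ at corner $k$, and otherwise has derivative $b^0\cdot(\tilde v-v)$. The sum of $\tilde u_k(s)$ over all corners, per unit time, is therefore
\[
\la b^0\cdot(\tilde v-v)\ra=R\big(q\cdot\bar V-1+o(1)\big)=-(1+o(1))R .
\]
Finally $\EE e^{\ell_n}-1\sim\tau_n$, and $\tau_n^3/R=o(\tau_nR)$.
\end{proof}

\subsection{Rare agents with short memory}

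Theorem \ref{thm:pay} does not cover mutants whose noise is as large as the cycle. Let $\xi$ be a centred Gaussian vector with covariance $\mathrm{diag}(q)-qq^T$, and let $P(z)$ be the distribution of the index which maximizes $A(z+\xi)$. By the central limit theorem and (\ref{score}),
\begin{equation}
\label{clt}
B^{(n)}(q+z/\sqrt n)\to P(z)\quad\text{in $C^1$ on bounded sets.}
\end{equation}

\begin{lemma}
\label{lem:noisy}
For every $\lambda\ge0$, the average $\phi(\lambda)$ of $P(\lambda U)\cdot\bar V$ over a period is negative. In particular $P(0)\ne q$.
\end{lemma}

\begin{proof}
Let $T_{ij}$ be the integral of $P_j(\lambda U)$ over side $i$. Since $q\cdot\bar V=0$,
\[
\phi(\lambda)=Q\sum_{q_i>q_j}(\bar V_j-\bar V_i)(T_{ij}-T_{ji}).
\]
By (\ref{avg}) it suffices to show that $T_{ij}>T_{ji}$ when $q_i>q_j$. Let $k$ be the third index, and put $\hat V=A(\lambda U+\xi)$, $Y=\hat V_i-\hat V_j$ and $Z=-\hat V_k$. The noise in $Y$ is $\pm\xi_k$, which is uncorrelated with $(A\xi)_k$. So $Y$ and $Z$ are independent Gaussians with fixed variances. Using $q\cdot\hat V=0$,
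\[
P_j=\PP(Y<0,\ Z+q_i|Y|>0),\qquad P_i=\PP(Y>0,\ Z+q_j|Y|>0).
\]
At a time distance $s$ from corner $k$, the mean of $(Y,Z)$ is $\lambda(q_ks,\,1/q_k-1-q_js)$ on side $i$, and $\lambda(-q_ks,\,1/q_k-1-q_is)$ on side $j$. Reflecting $Y$ shows that $P_j$ at the first point is at least $P_i$ at the second. Side $i$ also lasts longer than side $j$, and $P_j>0$, so $T_{ij}>T_{ji}$.
\end{proof}

\subsection{Populations on the scale of the bifurcation}

Here we prove Theorem \ref{thm:ess}(c). Let $\epsilon m^2\to K<\infty$ and $w\to0$, and use the variables $z=\sqrt m\,u$ and $s=\sqrt m\,t$. On bounded sets of $z$, Lemma \ref{lem:approx} and (\ref{clt}) give
\[
z'=P(z)-q+o(1),\qquad \sqrt m\,\Phi=H(z)-H(0)+o(1),\qquad H(z):=\EE N(z+\xi).
\]
The function $H$ is smooth and strictly convex, grows at infinity, and has $dH[h]=(P(z)-q)^TAh$. The limiting flow therefore runs around the level curves of $H$, and its only rest point is the minimum $z_0$. By Lemma \ref{lem:noisy}, $z_0\ne0$.

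\emph{The case $K=0$.} Take $M=2m$. By Lemma \ref{lem:lap}(ii), $z$ is eventually bounded. Over one circuit near a level curve, the delay term in (\ref{energy}) integrates to $O(\tau_M)=o(1/m)$, by (\ref{score}). Using the Lipschitz bound in Lemma \ref{lem:pot}, the change in $m\Phi$ is
\[
-\oint(1+\kappa)\,dH[z]\,ds+o(1),
\]
where the integral is taken along the limiting orbit. It is a fixed positive multiple of the outward flux of $(1+\kappa)z$, and by Lemma \ref{lem:pot} this flux is at least twice the enclosed area. So $\Phi$ decreases on each circuit, uniformly on compact ranges of levels above the minimum, and eventually $z=z_0+o(1)$. Then
\[
\sqrt m\,\Delta\to\big[P(\sqrt2z_0)-P(z_0)\big]^TAz_0 .
\]
This is positive, because $P(\lambda z_0)^TAz_0$ is the derivative of the strictly convex function $\lambda\mapsto H(\lambda z_0)$.

\emph{The case $K>0$.} Take $M=\lceil\lambda^2m\rceil$ and $w=1/\lambda$. Let $\lambda\to\infty$ so slowly that $\lambda=o(\ln m)$ and $B^{(M)}(q+z/\sqrt m)-P(\lambda z)\to0$ in $C^1$ on bounded sets. Let $h_1$ be the largest level for which $\Omega=\{H\le h_1\}$ lies within one closed sector. For $h>h_1$ the open set $\{H<h\}$ meets one of the three rays, so by convexity the curve $H=h$ crosses that ray transversally, away from the origin.

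We claim that at such levels, for $t\ge1$, the energy grows. Over two circuits, the damping and the residents' delay contribute $O(1/m)$ to the integral of (\ref{energy}). For the mutants, Lemma \ref{lem:approx} and (\ref{score}) give $|\dot u(t)-\dot u(t')|\le C\sqrt M|t-t'|+C\tau_M^2$ at nearby times. Hence $y^{(M)}-x=-\tau_M\dot u+O(\sqrt M\tau_M^2)$, and
\[
b^{(M)}-B^{(M)}(x)=-\tau_M\,DB^{(M)}(x)\dot u+O(M\tau_M^2).
\]
As $M\tau_M/\sqrt m\to0$, their contribution is
\[
w\tau_M\Big[\int D^2H_\lambda(z)(z',z')\,ds+o(1)\Big],\qquad H_\lambda(z):=\EE N(z+\xi/\lambda).
\]
The integrand is nonnegative by convexity. Near a crossing of the ray on which $z_k=0$, the function $N$ is linear plus $\max(z_k,0)$. There the integrand is $f_\lambda(z_k)(z_k')^2+o(1)$, where $f_\lambda$ is the density of $\xi_k/\lambda$. By transversality the integral is at least $c$. Since $mw\tau_M\sim K\lambda/2\to\infty$, the claim follows, uniformly on compact ranges of levels above $h_1$.

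Passing to a subsequence, there are now two possibilities. The first is that the solution reaches an amplitude much larger than $m^{-1/2}$. Then (\ref{C}) holds with that time as origin, and $X=O(\lambda)=o(\ln(1/R))$, so the mutant wins by (\ref{low}).

The second is that $z$ stays within $o(1)$ of $\Omega$ for all $t\ge1$. If $\Omega=\{z_0\}$, the mutants choose best replies to $z_0$ with probability $1-o(1)$. Otherwise the strictly convex set $\Omega$ touches the boundary of its sector, say sector $i$, in at most two points. Neither is a rest point, so eventually $x^{(M)}=e_i+o(1)$. In both events $x^{(M)}\cdot Az=N(z)+o(1)$. The residents give weight at least $c$ to every strategy, so $x^{(m)}\cdot Az\le N(z)-c|z|$. The origin is not a rest point, so $\la|z|\ra\ge c$. Hence $\sqrt m\,\Delta\ge c$, and again the mutant wins. \qed

\subsection{Evolutionary stability}

It remains to prove parts (a) and (b) of Theorem \ref{thm:ess}. We use the identity $X=(m\bar m/m_*^2)\,\tfrac14\ln(1/\epsilon)$. We also use that $\ln(1/R)\le\tfrac14\ln(1/\epsilon)$ when $\epsilon\bar m^2\to\infty$, with asymptotic equality when in addition $\bar m=O(m_*)$.

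\emph{Existence.} Fix $\delta>0$, and take a resident $m\sim(1+\delta)m_*$ with $\chi(m)\to\chi_*$. Condition (\ref{C}) holds for all allowed initial states, all $w$, and all $M$ between $(1+\delta)m$ and $\epsilon^{-3/4}$, since $\epsilon M^2/\bar m\le\epsilon^{-1/2}/m_*\to0$. By (\ref{high}),
\[
m\Delta\le\frac{\chi_*}{1+\delta}-\chi_*+o(1)<0
\]
uniformly. Letting $\delta\to0$ sufficiently slowly, we obtain a resident asymptotic to $m_*$ which wins every invasion by a longer memory.

For an invasion by a shorter memory, call this resident $M$ and the mutant $m\le(1-\delta)M$, so that $w\to1$. If $X\to\infty$, then (\ref{C}) holds and $X\le(1-\delta+o(1))\ln(1/R)$, so the resident wins by (\ref{low}). Otherwise we may suppose that $R\sqrt m\to\lambda<\infty$. Lemma \ref{lem:lap}(i) still applies, because $w\to1$. By (\ref{dual}), (\ref{tilde}) and (\ref{clt}), the resident earns $o(R)$ and the mutant earns $(\phi(\lambda)+o(1))R$. The resident wins by Lemma \ref{lem:noisy}.

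\emph{Uniqueness.} Suppose an admissible resident $n$ fails one of the conditions in (b). Along a subsequence one of the following four cases holds, with $\delta>0$ fixed. In the last three, (\ref{C}) is satisfied and any mutant frequency tending to zero will do.
\begin{enumerate}
\item If $\epsilon n^2$ has a finite limit, part (c) applies.
\item If $\epsilon n^2\to\infty$ and $n\le(1-\delta)m_*$, the mutant $2n$ wins by (\ref{low}).
\item If $n\ge(1+\delta)m_*$, a mutant $n'\sim n/(1+\delta)$ with $\chi(n')\to\chi_*$ wins by (\ref{high}).
\item If $n\sim m_*$ and $\chi(n)\le\chi_*-\delta$, take $n'\sim(1+\delta)n$ with $\chi(n')\to\chi_*$. The delay term in (\ref{main}) is $o(1/n)$, so $n\Delta\ge\delta-\delta\chi_*/(1+\delta)-o(1)>0$, and the mutant wins.
\end{enumerate}
This completes the proof of Theorem \ref{thm:ess}. \qed

\section{Conclusion}

For almost every zero sum rock-scissors-paper game, in the limit of slow learning and among admissible memories, we have found the evolutionarily stable memory length of Burridge's model. Cycles do erode the advantage of long memory, as his simulations indicated, but they do so exponentially in $\epsilon m^2$ rather than at a threshold. The stable population has $\epsilon m^2\sim\Lambda\ln(1/\epsilon)$, and follows a triangular cycle which is large compared with its sampling noise. Since the departure from the bifurcation scale is only logarithmic, it would be hard to detect at the parameter values of \cite{Bur15}.

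Some questions remain. Rational independence excludes the symmetric game and games with integer payoffs, where a rule for ties enters at the same order as rounding. The upper limit on memory keeps samples shorter than a lap. An agent who could average over many laps would discover that the strategy with the largest Nash weight has a positive mean payoff, by (\ref{avg}), and the contest would change. Lastly, our results concern resistance to invasion. When $\epsilon m^2$ has a positive finite limit, the successful mutants we construct have a much longer memory than the residents, and we have not shown that small mutations alone carry a population through this range.

\end{document}
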